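# A Short Proof of the Convergence Rates for Structured Low-rank Volatility Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Kim (2019) estimate the factor part of a large volatility matrix by discarding the co-volatility estimates between illiquid assets and completing the missing block. Their main theorem gives element-wise convergence rates when the factors are pervasive and incoherent, the idiosyncratic part is sparse, and the retained input is element-wise consistent. We give a short, self-contained proof of this theorem under its original assumptions. With a suitable oblique projection, the error of a truncated singular value decomposition is exactly a sum of three terms, and a single residual identity controls both completed blocks. No eigenvector perturbation theorem, series expansion or perturbation of an inverse is needed. We also recover their rates for the structured POET estimator, given bounds on the idiosyncratic variances and on smallest eigenvalues. These bounds are absent from their statement of those rates, and examples show that they cannot be omitted.

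**JEL classification:** C13, C32, C55.

**Key words and phrases:** Factor model, high-frequency data, matrix completion, max norm, oblique projection, POET.

## 1 Introduction

High-frequency prices carry little information about the co-volatility of two assets that both trade rarely, because few observations survive synchronization. A factor model offers a remedy. The factor volatility matrix has low rank, so its illiquid block is determined by the other blocks whenever the liquid block has the same rank (Cai et al., 2016). Fan and Kim (2019) built an estimator on this fact. Their Theorem 4.1 shows that the completed block is estimated, entry by entry, at the same rate as the liquid–illiquid block. Their Theorem 4.2 takes these rates as input and adds the thresholding step of the POET method (Fan et al., 2013).

The difficulty in Theorem 4.1 is to control individual entries of a truncated singular value decomposition (SVD). The original proof imports the $\ell_\infty$ singular vector perturbation theorem of Fan et al. (2018) and arguments from Fan and Kim (2018). It then propagates the errors through singular values, outer products, a projection and an inverse. Other tools are available for the first step, each with its own apparatus. Cape et al. (2019) use Procrustes alignment and the $\sin\Theta$ theorem, while Netrapalli et al. (2014) use symmetrization and a power series for the eigenvectors.

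Is it necessary to compare estimated and true singular vectors at all? We show that it is not. Let $A$ have rank $r$, let $E$ be a small perturbation, and let $\widehat A=USV^\top$ be the rank-$r$ truncated SVD of $A+E$. Then

$$
\widehat A-A=LE+EW-LEW,\qquad L=UU^\top,\quad W=V(AV)^+A. \tag{1.1}
$$

Every term already contains the small factor $E$. So we need only the size of the entries of $L$ and $W$, which can be read off the equations defining the SVD. The completion step has an equally short exact formula. Beyond the triangle and Cauchy–Schwarz inequalities, the proof uses two textbook estimates: Weyl's inequality and $\|E\|_2^2\le\|E\|_1\|E\|_\infty$.

The ingredients have precedents. With the true orthogonal projections in place of $L$ and $W$, the right side of (1.1) is the familiar first-order approximation, which leaves a remainder (Vu et al., 2021; Huang, 2026). Luo et al. (2021) obtain Schatten norm bounds from the splitting $\widehat A-A=LE-(I-L)A$. Oblique projections such as $W$ are standard in the analysis of CUR approximations (Sorensen and Embree, 2016; Park and Nakatsukasa, 2024). Bounding the largest row of the perturbed singular vectors in terms of itself is also a known device; see Ge et al. (2017) and Cape et al. (2019) for arguments of this kind. Our contribution is to combine that device with (1.1), so that no perturbation bound for singular vectors is required, and to treat completion by a residual identity.

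Section 2 describes the model. Section 3 defines the estimators and states the results. Section 4 contains the proofs.

## 2 Model set-up

For a matrix $X$, we write $\|X\|_1$ and $\|X\|_\infty$ for the largest absolute column and row sums, $\|X\|_{\max}$ for the largest absolute entry, and $\|X\|_{2,\infty}$ for the largest Euclidean norm of a row. The spectral and Frobenius norms are $\|X\|_2$ and $\|X\|_F$. The $k$-th largest singular value is $\sigma_k(X)$, and the Moore–Penrose inverse is $X^+$. Limits are taken as the sample size $n$ grows, and the number of assets $p$ may depend on $n$. The letter $C$ stands for constants that depend only on the fixed constants in the assumptions.

The log-prices follow

$$
dX(t)=\mu(t)\,dt+\vartheta^\top(t)\,dW_t^*+\sigma^\top(t)\,dW_t,
$$

where $W^*_t$ and $W_t$ are independent Brownian motions of dimensions $r$ and $p$. The integrated volatility matrix is

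$$
\Gamma=\Theta+\Sigma,\qquad \Theta=\int_0^1\vartheta^\top(t)\vartheta(t)\,dt,\qquad \Sigma=\int_0^1\sigma^\top(t)\sigma(t)\,dt .
$$

Both parts are positive semi-definite. The factor part $\Theta$ has fixed rank $r$. The idiosyncratic part satisfies, almost surely,

$$
\max_j\sum_{i=1}^p|\Sigma_{ij}|^q(\Sigma_{ii}\Sigma_{jj})^{(1-q)/2}\le M_\sigma s(p), \tag{2.1}
$$

where $q\in[0,1)$, $0^0=0$, $s(p)$ is deterministic, and $M_\sigma$ is a positive random variable. Since $|\Sigma_{ij}|\le(\Sigma_{ii}\Sigma_{jj})^{1/2}$, this implies

$$
\|\Sigma\|_2\le\|\Sigma\|_1=\|\Sigma\|_\infty\le M_\sigma s(p). \tag{2.2}
$$

The assets split into a liquid set $\mathcal H$ of size $p_1$ and an illiquid set $\mathcal L$ of size $p_2$. The subscripts $11,12,21,22$ denote the corresponding blocks. A symmetric input estimator $\widehat\Gamma$ is computed from noisy, non-synchronized prices, for instance by pre-averaging. The data enter the results only through the accuracy of $\widehat\Gamma$ assumed below.

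## 3 Large volatility matrix estimation

### 3.1 Low-rank volatility matrix estimation

Let $\widehat\Theta_{11}=\widehat Q\widehat\Lambda\widehat Q^\top$ be formed from the $r$ leading eigenpairs of $\widehat\Gamma_{11}$, and let $\widetilde\Theta_{12}$ be the rank-$r$ truncated SVD of $\widehat\Gamma_{12}$. The other blocks of the Fan–Kim estimator $\widehat\Theta$ are

$$
\widehat\Theta_{12}=\widehat\Theta_{21}^\top=\widehat Q\widehat Q^\top\widetilde\Theta_{12},\qquad
\widehat\Theta_{22}=\widehat\Theta_{21}\widehat\Theta_{11}^+\widehat\Theta_{12}. \tag{3.1}
$$

Put $\lambda_i=\sigma_i(\Theta_{11})$ and $\xi_i=\sigma_i(\Theta_{12})$, and define the gaps $D_\lambda=\min_{i\le r}(\lambda_i-\lambda_{i+1})$ and $D_\xi=\min_{i\le r}(\xi_i-\xi_{i+1})$. The following is Assumption 2 of Fan and Kim (2019). The $c_i$ are fixed positive constants.

**Assumption 1.**

(a) $\operatorname{rank}\Theta_{11}=\operatorname{rank}\Theta$.

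(b) On an event $\mathcal E$ of probability greater than $1-\delta$, we have $\|\widehat\Gamma_{1k}-\Gamma_{1k}\|_{\max}\le\beta_{k,n}$ for $k=1,2$, where $\beta_{1,n}\le\beta_{2,n}=o(1)$ are deterministic.

(c) $s(p)/\sqrt{p_1\wedge p_2}=o(1)$.

(d) Almost surely, $D_\xi\ge c_3\sqrt{p_1p_2}$, $D_\lambda\ge c_4p_1$, and

$$
\frac{\lambda_1+p_1M_\sigma}{D_\lambda}+\frac{\xi_1+\sqrt{p_1p_2}\,M_\sigma}{D_\xi}\le c_1,\qquad \frac{\xi_1}{D_\lambda}\le c_2\sqrt{\frac{p_2}{p_1}} .
$$

(e) Let $Q$ contain the $r$ leading eigenvectors of $\Theta_{11}$, and let $U_0,V_0$ contain the $r$ leading left and right singular vectors of $\Theta_{12}$. Almost surely,

$$
\|Q\|_{2,\infty}^2\le c_5r/p_1,\qquad \|U_0\|_{2,\infty}^2\le c_6r/p_1,\qquad \|V_0\|_{2,\infty}^2\le c_7r/p_2 .
$$

The rates are

$$
\varepsilon_1=\beta_{1,n}+\frac{M_\sigma s(p)}{p_1}\ \le\ \varepsilon_2=\beta_{2,n}+\frac{M_\sigma s(p)}{p_1\wedge p_2}.
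$$

**Theorem 3.1** (Fan and Kim, 2019, Theorem 4.1). *Suppose that (2.1) and Assumption 1 hold. For large $n$, on $\mathcal E$ and hence with probability greater than $1-\delta$,*

$$
\|\widehat\Theta_{11}-\Theta_{11}\|_{\max}\le C\varepsilon_1,\qquad
\|\widehat\Theta_{12}-\Theta_{12}\|_{\max}\le C\varepsilon_2,\qquad
\|\widehat\Theta_{22}-\Theta_{22}\|_{\max}\le C\varepsilon_2 .
$$

One deterministic bound handles both truncations in the estimator.

**Proposition 3.1.** *Let $A$ be a $d_1\times d_2$ matrix of rank $r$, and put $\ell=\sigma_r(A)/\sqrt{d_1d_2}$. Suppose that $\|E\|_1\le d_1\varepsilon$ and $\|E\|_\infty\le d_2\varepsilon$, where $2\varepsilon<\ell$. Then the rank-$r$ truncated SVD $\widehat A$ of $A+E$ satisfies*

$$
\|\widehat A-A\|_{\max}\le(2\kappa^2+\kappa^4)\,\varepsilon,\qquad\text{where }\ \kappa=\frac{\|A\|_{\max}}{\ell-2\varepsilon}.
$$

**Remark 1.** Put $\ell_1=\lambda_r/p_1$ and $\ell_2=\xi_r/\sqrt{p_1p_2}$. The proof of Theorem 3.1 uses Assumption 1(c)–(e) only to obtain, for a constant $K$,

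$$
\|\Theta_{11}\|_{\max}\le K\ell_1,\qquad \|\Theta_{12}\|_{\max}\le K(\ell_1\wedge\ell_2),\qquad 4\varepsilon_2\le\ell_1\wedge\ell_2 . \tag{3.2}
$$

Under (3.2), the constant $C$ depends on $K$ alone. In particular, the leading singular values need not be separated from each other, and (c) can be weakened to $s(p)=o(p_1\wedge p_2)$.

### 3.2 Sparse volatility matrix estimation

Set $\widetilde\Sigma=\widehat\Gamma-\widehat\Theta$ and $\widehat\Sigma_{ii}=\widetilde\Sigma_{ii}\vee0$. For distinct $i,j\in\mathcal L$, set $\widehat\Sigma_{ij}=0$. For the other pairs $i\ne j$, set

$$
\widehat\Sigma_{ij}=s_{ij}(\widetilde\Sigma_{ij})\,\mathbf 1(|\widetilde\Sigma_{ij}|\ge\varpi_{ij}),\qquad
\varpi_{ij}=C_{k,\varpi}\,\varepsilon_k(\widehat\Sigma_{ii}\widehat\Sigma_{jj})^{1/2}. \tag{3.3}
$$

Here $k=1$ if $i,j\in\mathcal H$ and $k=2$ otherwise, and the shrinkage functions $s_{ij}=s_{ji}$ obey $|s_{ij}(x)-x|\le\varpi_{ij}$. The structured POET estimator is $\widetilde\Gamma=\widehat\Theta+\widehat\Sigma$.

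**Assumption 2.**

(a) The block $\Sigma_{22}$ is diagonal, and $\sigma_r(\Theta)\ge c_8p$ almost surely.

(b) On $\mathcal E$, we have $\max_{i\in\mathcal L}|\widehat\Gamma_{ii}-\Gamma_{ii}|\le\beta_{2,n}$ and $M_\sigma\le C$.

These conditions come from (4.10) and Assumption 3 of Fan and Kim (2019), with their two high-probability events read as one. If the events differ, their intersection has probability greater than $1-2\delta$. Write

$$
\rho=M_\sigma s(p)\varepsilon_2^{1-q},\qquad \|X\|_\Gamma=p^{-1/2}\|\Gamma^{-1/2}X\Gamma^{-1/2}\|_F .
$$

**Theorem 3.2** (cf. Fan and Kim, 2019, Theorem 4.2). *Suppose that (2.1) and Assumptions 1–2 hold, and that $c\le\Sigma_{ii}\le1/c$ for all $i$ and a fixed $c>0$. Let $C_{1,\varpi},C_{2,\varpi}$ be sufficiently large constants. For large $n$, the following hold on $\mathcal E$.*

*(a) We have $\|\widehat\Sigma-\Sigma\|_{\max}+\|\widetilde\Gamma-\Gamma\|_{\max}\le C\varepsilon_2$ and $\|\widehat\Sigma-\Sigma\|_2\le C\rho$.*

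*(b) If $\lambda_{\min}(\Sigma)\ge c$, then*

$$
\|\widetilde\Gamma-\Gamma\|_\Gamma\le C\left\{\frac{p\beta_{1,n}^2+p_2\beta_{2,n}^2}{p^{1/2}}+\frac{p_2s^2(p)}{p^{1/2}(p_1\wedge p_2)^2}+\rho\right\}.
$$

*(c) If $\lambda_{\min}(\Sigma)\ge c$ and $\lambda_{\min}(\widehat\Sigma)\ge c/2$, then*

$$
\|\widehat\Sigma^{-1}-\Sigma^{-1}\|_2+\|\widetilde\Gamma^{-1}-\Gamma^{-1}\|_2\le C\rho .
$$

**Remark 2.** These are the six rates (4.11)–(4.16) of Fan and Kim (2019). Their statement does not list the bounds involving $c$, and for the inverses it asks only that the estimators be positive definite. Their proof does rely on bounds of this kind, for example to make the thresholds dominate the errors and to control $p^{-1/2}\|\Gamma^{-1}\|_F$. The examples at the end of Section 4 show that none of the four bounds can simply be deleted. By part (a), the bound on $\lambda_{\min}(\widehat\Sigma)$ follows from the others when $\rho\to0$. Theorem 3.1 needs none of them.

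## 4 Proofs

Weyl's inequality states that $|\sigma_k(X+Y)-\sigma_k(X)|\le\|Y\|_2$, and likewise for the ordered eigenvalues of symmetric matrices. For this and for $\|X\|_2^2\le\|X\|_1\|X\|_\infty$, see Horn and Johnson (2013). For an $m\times m$ matrix $Y$, the Cauchy–Schwarz inequality gives

$$
\|XYZ\|_{\max}\le\|X\|_{2,\infty}\|Y\|_2\|Z^\top\|_{2,\infty}\le m\,\|X\|_{\max}\|Y\|_2\|Z\|_{\max}. \tag{4.1}
$$

If $L\widehat A=\widehat A$ and $AW=A$, then $D=\widehat A-A$ satisfies $(I-L)D(I-W)=0$, that is,

$$
D=LD+(I-L)DW. \tag{4.2}
$$

**Proof of Proposition 3.1.** Write $\widehat A=USV^\top$ with $S$ of size $r\times r$, and put $a=\|A\|_{\max}$ and $d=\sqrt{d_1d_2}$. Then

$$
US=AV+EV,\qquad VS=A^\top U+E^\top U. \tag{4.3}
$$

Since $\|E\|_2\le d\varepsilon$, Weyl's inequality gives $\sigma_r(S)\ge d(\ell-\varepsilon)$, and then $\sigma_r(AV)\ge d(\ell-2\varepsilon)>0$.

Let $x$ be the larger of $\sqrt{d_1}\|U\|_{2,\infty}$ and $\sqrt{d_2}\|V\|_{2,\infty}$. Each row of $AV$ has norm at most $\sqrt{d_2}\,a$, and each row of $EV$ has norm at most $\|E\|_\infty\|V\|_{2,\infty}\le\sqrt{d_2}\,\varepsilon x$. So the first equation in (4.3) yields

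$$
(\ell-\varepsilon)\sqrt{d_1}\,\|U\|_{2,\infty}\le a+\varepsilon x .
$$

The second yields the same bound for $\sqrt{d_2}\|V\|_{2,\infty}$. Hence $(\ell-\varepsilon)x\le a+\varepsilon x$, which is $x\le\kappa$.

Take $L=UU^\top$ and $W=V(AV)^+A$. By (4.1),

$$
\|L\|_{\max}\le\frac{\kappa^2}{d_1},\qquad
\|W\|_{\max}\le\frac{\kappa}{\sqrt{d_2}}\cdot\frac{\sqrt{d_1}\,a}{d(\ell-2\varepsilon)}=\frac{\kappa^2}{d_2}.
$$

Clearly $L\widehat A=\widehat A$. Also $AW=A$, because $AV$ has rank $r$ and therefore has the same column space as $A$. Equations (4.3) say that $DV=EV$ and $U^\top D=U^\top E$. Thus (4.2) becomes

$$
D=LE+EW-LEW .
$$

The entries of the three terms are bounded, in order, by $\|L\|_{\max}\|E\|_1\le\kappa^2\varepsilon$, by $\|E\|_\infty\|W\|_{\max}\le\kappa^2\varepsilon$, and by $d_1\|L\|_{\max}\|EW\|_{\max}\le\kappa^4\varepsilon$. ∎

**Proof of Theorem 3.1.** We first check (3.2). Since $\Theta$ has rank $r$, we have $D_\lambda\le\lambda_r$ and $D_\xi\le\xi_r$. Assumption 1(d)–(e) then gives

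$$
\|\Theta_{11}\|_{\max}\le \frac{C\lambda_1}{p_1}\le K\ell_1,\qquad
\|\Theta_{12}\|_{\max}\le\frac{C\xi_1}{\sqrt{p_1p_2}}\le K(\ell_1\wedge\ell_2),
$$

$$
\frac{\varepsilon_2}{\ell_1\wedge\ell_2}\le\frac{\beta_{2,n}}{c_3\wedge c_4}+\frac{c_1s(p)}{p_1\wedge p_2}.
$$

The last bound is deterministic and tends to zero, so (3.2) holds for large $n$. From now on we work on $\mathcal E$ and write $\Delta=\widehat\Theta-\Theta$.

*Truncation.* For $k=1,2$, let $E_k=\widehat\Gamma_{1k}-\Theta_{1k}$. By (2.2), $\|E_k\|_1\le p_1\varepsilon_k$ and $\|E_k\|_\infty\le p_k\varepsilon_k$. In particular $\|E_1\|_2\le\lambda_r/4$. By Weyl's inequality, $\widehat\Gamma_{11}$ has $r$ eigenvalues of at least $3\lambda_r/4$, and the others have absolute value at most $\lambda_r/4$. Hence $\widehat\Theta_{11}$ is its truncated SVD, and $\|\widehat\Theta_{11}^+\|_2\le2/\lambda_r$. Proposition 3.1 applies to both blocks with $\kappa\le2K$ and gives

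$$
\|\Delta_{11}\|_{\max}\le C\varepsilon_1,\qquad \|\widetilde\Theta_{12}-\Theta_{12}\|_{\max}\le C\varepsilon_2 . \tag{4.4}
$$

*Completion.* Let $B=\Theta_{11}^+\Theta_{12}$. By Assumption 1(a), the columns of $\Theta_{12}$ lie in the column space of $\Theta_{11}$, and the second block row of $\Theta$ is a left multiple of the first. Therefore $\Theta_{k2}=\Theta_{k1}B$ for $k=1,2$. By (4.1) and (3.2),

$$
\|XB\|_{\max}\le K\|X\|_{\max}\quad\text{for every }X\text{ with }p_1\text{ columns}.
$$

So (4.4) shows that the residual

$$
F=\widetilde\Theta_{12}-\widehat\Theta_{11}B=(\widetilde\Theta_{12}-\Theta_{12})-\Delta_{11}B
$$

has $\|F\|_{\max}\le C\varepsilon_2$.

By (3.1), left multiplication by $\widehat\Theta_{k1}\widehat\Theta_{11}^+$ sends $\widetilde\Theta_{12}$ to $\widehat\Theta_{k2}$ and $\widehat\Theta_{11}$ to $\widehat\Theta_{k1}$. It therefore sends $F$ to $\widehat\Theta_{k2}-\widehat\Theta_{k1}B=\Delta_{k2}-\Delta_{k1}B$. In other words,

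$$
\Delta_{k2}=\Delta_{k1}B+\widehat\Theta_{k1}\widehat\Theta_{11}^+F,\qquad k=1,2. \tag{4.5}
$$

Suppose that $\|\Delta_{k1}\|_{\max}\le C\varepsilon_2$. Then $\|\widehat\Theta_{k1}\|_{\max}\le C\ell_1$ by (3.2), and (4.1) and (4.5) give

$$
\|\Delta_{k2}\|_{\max}\le K\|\Delta_{k1}\|_{\max}+p_1\cdot C\ell_1\cdot\frac{2}{\lambda_r}\,\|F\|_{\max}\le C\varepsilon_2 .
$$

For $k=1$ the supposition follows from (4.4). For $k=2$ it is the conclusion just obtained for $k=1$, since $\Delta_{21}=\Delta_{12}^\top$. ∎

**Proof of Theorem 3.2.** Write $m=M_\sigma s(p)$. On $\mathcal E$, $\varepsilon_2\to0$ uniformly, and $m\ge c$ by (2.2). Thus $c\varepsilon_2\le m\varepsilon_2\le\rho\le m$ for large $n$.

(a) This is the usual thresholding argument (Bickel and Levina, 2008; Rothman et al., 2009). For distinct $i,j\in\mathcal L$ there is no error. For every other pair, Theorem 3.1 gives $|\widetilde\Sigma_{ij}-\Sigma_{ij}|\le C_0\varepsilon_k$, with $k$ as in (3.3). In particular, $\widehat\Sigma_{ii}=\widetilde\Sigma_{ii}\in[\Sigma_{ii}/2,2\Sigma_{ii}]$ for large $n$. If $C_{k,\varpi}\ge4C_0/c$, the pairs in (3.3) satisfy

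$$
2|\widetilde\Sigma_{ij}-\Sigma_{ij}|\le\varpi_{ij}\le C\varepsilon_2(\Sigma_{ii}\Sigma_{jj})^{1/2}.
$$

A retained entry has $|\Sigma_{ij}|\ge\varpi_{ij}/2$ and error at most $3\varpi_{ij}/2$. A deleted entry has error $|\Sigma_{ij}|\le3\varpi_{ij}/2$. In both cases

$$
|\widehat\Sigma_{ij}-\Sigma_{ij}|\le3\min(|\Sigma_{ij}|,\varpi_{ij})\le3|\Sigma_{ij}|^q\varpi_{ij}^{1-q}.
$$

The first inequality and Theorem 3.1 give the max norm bounds. Summing the second with (2.1), and adding the diagonal error, gives $\|\widehat\Sigma-\Sigma\|_2\le\|\widehat\Sigma-\Sigma\|_1\le C\rho$.

(b) With $Z=(\widehat\Theta_{11},\widehat\Theta_{12})$, we have $\widehat\Theta=Z^\top\widehat\Theta_{11}^+Z$, which is positive semi-definite of rank $r$. As $\|\Delta\|_F\le Cp\varepsilon_2$, Weyl's inequality gives $\|\Theta^+\|_2+\|\widehat\Theta^+\|_2\le C/p$. Let $\Pi=\Theta\Theta^+$ and $\widehat\Pi=\widehat\Theta\widehat\Theta^+$ be the orthogonal projections onto the two column spaces. By (4.2),

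$$
\Delta=\widehat\Pi\Delta+(I-\widehat\Pi)\Delta\Pi. \tag{4.6}
$$

Put $G=\Gamma^{-1/2}$, so that $\|G\|_2\le C$. From $c_8p\,\Pi\preceq\Gamma$ we get $\|G\Pi\|_2\le Cp^{-1/2}$. From $\widehat\Pi=\Pi\widehat\Pi+(I-\Pi)\Delta\widehat\Theta^+$ we then get $\|G\widehat\Pi\|_2\le C(p^{-1/2}+\|\Delta\|_F/p)$. Hence (4.6) yields

$$
\|\Delta\|_\Gamma\le C\left(p^{-1}\|\Delta\|_F+p^{-3/2}\|\Delta\|_F^2\right).
$$

The first term is at most $C\varepsilon_2\le C\rho$. For the second, Theorem 3.1 and $(p_1\wedge p_2)^2\le pp_2$ give

$$
\|\Delta\|_F^2\le C(p_1^2\varepsilon_1^2+pp_2\varepsilon_2^2)\le Cp\left\{p\beta_{1,n}^2+p_2\beta_{2,n}^2+\frac{p_2s^2(p)}{(p_1\wedge p_2)^2}\right\}.
$$

Adding $\|\widehat\Sigma-\Sigma\|_\Gamma\le C\|\widehat\Sigma-\Sigma\|_2\le C\rho$ proves (b).

(c) Since $\Gamma\succeq\Sigma$ and $\widetilde\Gamma\succeq\widehat\Sigma$, all four inverses have bounded spectral norm. Use $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ and part (a). This proves the bound for $\widehat\Sigma^{-1}$, and for $\widetilde\Gamma^{-1}$ it leaves only the term $\widetilde\Gamma^{-1}\Delta\Gamma^{-1}$. The matrices

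$$
\Gamma^{-1}\Pi=(I-\Gamma^{-1}\Sigma)\Theta^+,\qquad
\widetilde\Gamma^{-1}\widehat\Pi=(I-\widetilde\Gamma^{-1}\widehat\Sigma)\widehat\Theta^+
$$

have spectral norm at most $Cm/p$, because $\|\Sigma\|_2+\|\widehat\Sigma\|_2\le Cm$. By (4.6),

$$
\|\widetilde\Gamma^{-1}\Delta\Gamma^{-1}\|_2\le Cm\|\Delta\|_2/p\le Cm\varepsilon_2\le C\rho. \qquad∎
$$

**Examples for Remark 2.** Take $r=1$, $q=0$, $M_\sigma=2$, $p_1=p_2\to\infty$, and hard thresholding. Let $s=s(p)\asymp\log p$ be a power of two, and let $\beta_{1,n}=\beta_{2,n}=\beta=2/s$. Then $\varepsilon_2\sim\beta$ and $\rho=O(1)$.

Let $J$ be half of $\mathcal H$, and let $\Theta=bb^\top$, where $b$ is the indicator vector of the complement of $J$. Outside $J\times J$, let $\Sigma$ agree with $I$ and let $\widehat\Gamma$ agree with $\Gamma$. In each case below, (2.1) and Assumptions 1–2 hold and $\|\widehat\Gamma_{JJ}\|_2=o(p)$. So the rows of $\widehat\Theta$ indexed by $J$ vanish. Both $\widehat\Sigma$ and $\widetilde\Gamma$ are then block diagonal and positive definite off $J$, and their $J$-block is the thresholded $\widehat\Gamma_{JJ}$. Unspecified entries of $\Sigma_{JJ}$ are those of $I$, and unspecified input errors are zero.

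1. *Large variances.* Give $\Sigma_{JJ}$ a $2\times2$ block with diagonal $s$ and off-diagonal $\sqrt\beta$. The off-diagonal entry is deleted, so the max norm error is at least $\sqrt\beta\gg\varepsilon_2$.

2. *Small variances.* Let $\Sigma_{JJ}=I/p$, and let every off-diagonal entry of $\widehat\Gamma_{JJ}$ be $\beta$. All are retained, so $\|\widehat\Sigma-\Sigma\|_2\ge(|J|-1)\beta\to\infty$.

3. *Small $\lambda_{\min}(\Sigma)$.* Use a $2\times2$ block with unit diagonal and off-diagonal $1-\eta$, estimated by $1-\beta$, where $0<\eta<\beta$. For each large $p$, the errors in (b) and (c) diverge as $\eta\downarrow0$.

4. *Small $\lambda_{\min}(\widehat\Sigma)$.* Use the block $I+H/(2\sqrt s)$, where $H$ is a symmetric Hadamard matrix of order $s$. Its eigenvalues are $1/2$ and $3/2$. Let the input subtract $t\in[0,\beta]$ from each entry of this block. No entry of the block is deleted, and at $t=\beta$ the Rayleigh quotient of the all-ones vector is at most $-1/2$. By continuity, an intermediate $t$ makes both estimators positive definite with arbitrarily large inverses, so the bound in (c) fails.
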